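# Uniform consistency of the k-nearest neighbor density estimator on a whole Riemannian manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbor density estimator of Henry, Muñoz and Rodriguez weights each observation by the reciprocal of the volume density function. We ask whether it is uniformly consistent on the whole of a complete manifold of dimension $d\ge2$ with positive injectivity radius, as it is on $\mathbb R^d$. For uniformly continuous densities, and under the usual conditions on $k$ and the kernel, it is so when the Ricci curvature is bounded below and the bandwidth is truncated strictly below the injectivity radius. The curvature bound cannot be replaced by any unbounded function of the distance. We construct manifolds without conjugate points, arbitrarily close to $\mathbb R^d$ in the bi-Lipschitz sense, and smooth densities on them, for which the supremum of the estimator diverges almost surely however $k$ is chosen. On these manifolds the estimator without the weights is uniformly consistent. Finally, a different estimator attains the Euclidean sup-norm rate over bounded Hölder classes, with no curvature assumption.

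## 1 Introduction

Consider a sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, and write $H_n(x)$ for the distance from $x$ to its $k$-th closest observation. The nearest neighbor kernel estimator is
$$\frac1{nH_n^d(x)}\sum_{j=1}^nK\left(\frac{\|x-X_j\|}{H_n(x)}\right).$$
If $f$ is uniformly continuous, $k/n\to0$ and $k/\log n\to\infty$, then it converges almost surely to $f$, uniformly on all of $\mathbb R^d$. Devroye and Wagner (1977) proved this for the uniform kernel; see Moore and Yackel (1977) for other kernels. No condition on the tails is needed.

For data on a closed Riemannian manifold, Pelletier (2005) divided each term of the kernel estimator by the volume density function $\theta$. This removes the contribution of the curvature to the bias. Henry and Rodriguez (2009) studied the asymptotic behavior of that estimator, and Henry, Muñoz and Rodriguez (2011) introduced its nearest neighbor version. The latter authors assume only that the manifold is complete and has positive injectivity radius. They prove uniform consistency on compact sets where $f$ is positive and of class $C^2$.

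The other results that we know also rest on some control of the local geometry. Wu and Wu (2022) and Bae and Polonik (2026) work on compact manifolds, and Berenfeld and Hoffmann (2021) assume positive reach. Cleanthous et al. (2020) allow noncompact spaces, under volume doubling and Gaussian heat kernel bounds.

We ask whether the compact set can be removed from the theorem of Henry, Muñoz and Rodriguez. The issue is whether the injectivity radius controls the weights $1/\theta$. It keeps $\theta$ from vanishing, and by a theorem of Croke (1980) it bounds from below the average of $\theta$ over each small ball. One might therefore expect a positive answer, at least when all small balls have nearly Euclidean volume.

The answer is positive under a lower bound on the Ricci curvature, provided the bandwidth is truncated strictly below the injectivity radius. Our main result is that it is negative once the curvature may be unbounded, however slowly. The counterexamples are nearly Euclidean and have infinite injectivity radius. Deleting the factor $1/\theta$ makes the estimator consistent on them, so the failure is caused by the curvature correction itself. They are built from a surface without conjugate points on which most geodesics leaving one point are compressed into two thin sectors.

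Section 2 fixes the notation and defines the estimators. Section 3 states the positive and negative results, and shows that the Euclidean sup-norm rate remains attainable by another method. Section 4 describes the surface. All proofs are collected in the Appendix.

## 2 Preliminaries and the estimator

Throughout, $(M,g)$ is a complete connected Riemannian manifold without boundary, of dimension $d\ge2$, with injectivity radius $\operatorname{inj}M>0$. We write $d_g$ for the distance, $\nu$ for the volume and $B(p,r)$ for the open ball. The volume of the Euclidean unit ball is $v_d$. The letters $c$ and $C$ denote positive constants that may change from line to line.

For $d_g(p,q)<\operatorname{inj}M$, the volume density $\theta_p(q)$ is the Jacobian of $\exp_p$ at $\exp_p^{-1}(q)$. It is symmetric in $p$ and $q$ (Besse, 1978). For $r\le\operatorname{inj}M$ and $F\ge0$,
$$\int_{B(p,r)}\frac{F(q)}{\theta_p(q)}\,d\nu(q)=\int_{\|v\|<r}F(\exp_pv)\,dv.\tag{1}$$
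Croke (1980, Proposition 14) proved that, for a constant $c_d>0$ depending only on $d$,
$$\nu(B(p,r))\ge c_d\,r^d\qquad\text{for all }r\le\tfrac12\operatorname{inj}M.\tag{2}$$

Now let $\Sigma$ be a complete surface with Gaussian curvature $\kappa$. Along a unit speed geodesic from $p$, let $J$ solve $J''+\kappa J=0$ with $J(0)=0$ and $J'(0)=1$. Then $\theta_p=J(t)/t$. The product $\Sigma\times\mathbb R^{d-2}$ has volume density $\theta_{(p,z)}(q,z')=\theta_p(q)$, and the same injectivity radius as $\Sigma$.

Let $G$ be the generator of the geodesic flow. We call a smooth function $u$ on the unit tangent bundle of $\Sigma$ a *barrier* if
$$Gu+u^2+\kappa\le0 .$$
The use of this Riccati inequality is classical; see Hopf (1948). Along a geodesic, the derivative of $(J'-uJ)\exp\int_0^tu$ equals $-(u'+u^2+\kappa)J\exp\int_0^tu$. Hence, as long as $J\ge0$,
$$J'-uJ\ge\exp\left(-\int_0^tu\right).\tag{3}$$
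This is impossible at a first positive zero of $J$. A surface with a barrier therefore has no conjugate points. If it is also simply connected, then its injectivity radius is infinite.

### 2.1 The estimator

Let $X_1,X_2,\dots$ be independent with law $\mu=f\,d\nu$, and let $\mu_n$ be the empirical measure of the first $n$ observations. For a positive bandwidth function $h\le\operatorname{inj}M$, put
$$f_{n,h}(p)=\frac1{n\,h(p)^d}\sum_{j=1}^n\frac1{\theta_{X_j}(p)}K\left(\frac{d_g(p,X_j)}{h(p)}\right),$$
where only the terms with $d_g(p,X_j)<h(p)$ are present. A constant $h$ gives Pelletier's estimator.

Let $H_n(p)$ be the distance from $p$ to its $k$-th closest observation, where $2\le k\le n$. Fix a truncation level $0<R\le\operatorname{inj}M$. The nearest neighbor estimator is
$$\widehat f_n=f_{n,\zeta_n},\qquad \zeta_n(p)=\min\{H_n(p),R\}.$$
Henry, Muñoz and Rodriguez take $R=\operatorname{inj}M$. The function $\zeta_n$ is 1-Lipschitz, and almost surely it is positive everywhere. We denote by $\widetilde f_n$ the *uncorrected estimator*, obtained from $\widehat f_n$ by replacing $\theta$ with $1$.

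## 3 Asymptotic results

### 3.1 Uniform consistency

We use the following hypotheses.

- **H1.** The kernel $K$ is continuous and nonincreasing on $[0,\infty)$, positive on $[0,1)$, zero on $[1,\infty)$, and $\int_{\mathbb R^d}K(\|u\|)\,du=1$.
- **H2.** The integers $k=k_n$ satisfy $k_n/n\to0$ and $k_n/\log n\to\infty$.
- **H3.** The density $f$ is uniformly continuous on $M$.
- **H4.** As $r\to0$, $\ \sup_{p\in M}\left|\nu(B(p,r))/(v_dr^d)-1\right|\to0$.

Hypothesis H1 is in force for the rest of the paper.

**Theorem 3.1.1.** *Under H2, H3 and H4, and for any truncation level $R$,*
$$\sup_{p\in M}|\widetilde f_n(p)-f(p)|\xrightarrow{a.s.}0 .$$

**Theorem 3.1.2.** *Suppose that the Ricci curvature of $M$ is bounded below and that $R<\operatorname{inj}M$. Under H2 and H3,*
$$\sup_{p\in M}|\widehat f_n(p)-f(p)|\xrightarrow{a.s.}0 .$$

**Remark 3.1.3.** That $\theta$ can be omitted on compact submanifolds goes back at least to Ozakin and Gray (2009). The estimate of $\theta$ behind Theorem 3.1.2 is known from work of Brocks (1997) and Dai and Wei (1995). We include a short proof of it.

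**Remark 3.1.4.** The strict inequality $R<\operatorname{inj}M$ is needed. Take $M=S^3\times\mathbb R$, $R=\pi$, $K(t)=c(1-t)_+$, and a Cauchy law in the second factor. With probability tending to one, some $X_j$ is more than $2\pi$ away from all other observations. Let $p$ lie in the same spherical slice as $X_j$, at distance $r\uparrow\pi$ from it. Then $\zeta_n(p)=\pi$ and $\theta_{X_j}(p)=(\sin r/r)^2$, so $\widehat f_n(p)\to\infty$. The counterexamples below do not depend on this edge effect.

### 3.2 Inconsistency

We call a density *regular* if it is smooth and if it and each of its covariant derivatives are bounded. A regular density satisfies H3.

**Theorem 3.2.1.** *Let $d\ge2$ and $\eta>0$, and let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There exist a complete $d$-dimensional manifold $M$ with $\operatorname{inj}M=\infty$, a point $p_0\in M$ and a regular density $f$ with the following properties.*

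*i) $M$ is $(1+\eta)$-bi-Lipschitz to $\mathbb R^d$ and satisfies H4.*

*ii) The sectional curvatures at each point $p$ are at most $\Psi(d_g(p_0,p))$ in absolute value.*

*iii) For every kernel there is $c>0$ such that, almost surely, for all large $n$,*
$$\sup_{p\in M}f_{n,h}(p)\ge c\,n^{1/3}$$
*simultaneously for all positive 1-Lipschitz functions $h$ with $\max_{j\le n}h(X_j)\le n$.*

*In particular, for any finite $R$, the bound in iii) holds for $\widehat f_n$ simultaneously for all $2\le k\le n$. If ii) is not required, then $M$ and $f$ can be chosen so that this is also true for $R=\operatorname{inj}M=\infty$.*

**Remark 3.2.2.** Part iii) covers every data-driven choice of $k$, and every constant bandwidth up to $n$. It also covers nearest neighbor bandwidths kept above a prescribed floor. By i) and Theorem 3.1.1, the uncorrected estimator is uniformly consistent on the same manifold under H2. By ii), the constant lower bound on the curvature in Theorem 3.1.2 cannot be replaced by $-\Psi(d_g(p_0,\cdot))$ for any such $\Psi$.

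In Theorem 3.2.1 the errors occur in the tails. If the manifold may depend on $n$, the estimator can also miss the density entirely at a point where the density is large.

**Theorem 3.2.3.** *There are positive constants $c_0,L_0,L_1,\dots$, depending only on $d\ge 2$, with the following property. Given a kernel, $n\ge1$ and $\eta>0$, there exist a complete $d$-dimensional manifold $M$, a point $p$ and a density $f$ such that:*

*i) $\operatorname{inj}M=\infty$, and $M$ is $(1+\eta)$-bi-Lipschitz to $\mathbb R^d$;*

*ii) $f$ is constant on $B(p,1/2)$, $f(p)\ge c_0$, and $\|\nabla^jf\|_\infty\le L_j$ for all $j\ge0$;*

*iii) $P\left(\sup_{h>0}f_{n,h}(p)\le\eta\right)\ge1-\eta$.*

By (1), $f_{n,h}(p)$ is exactly unbiased in this example for each constant $h\le1/2$. Its mean is carried by rare observations with very large weights.

An upper bound on the sectional curvature keeps $\theta$ away from zero, so one might try to use it in Theorem 3.1.2. This fails for a simpler reason, which is specific to nearest neighbors: small balls may have very large volume.

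**Proposition 3.2.4.** *Let $d\ge2$, $k_n\ge2$ and $k_n/n\to0$. There is a complete simply connected $d$-dimensional manifold of nonpositive curvature, with a regular density, on which $\max_{j\le n}\widehat f_n(X_j)\to\infty$ almost surely for every $R$.*

### 3.3 Rates without curvature assumptions

The preceding failures are not shared by all estimators. For $\beta>0$, let $j=\lceil\beta\rceil-1$. Let $\mathcal F(\beta,L)$ be the set of densities $f\le L$ such that, for every unit speed geodesic $\gamma$, the function $f\circ\gamma$ is of class $C^j$ and
$$|(f\circ\gamma)^{(j)}(t)-(f\circ\gamma)^{(j)}(s)|\le L|t-s|^{\beta-j}.$$
For each $\beta$, every regular density belongs to $\mathcal F(\beta,L)$ for some $L$.

**Theorem 3.3.1.** *Suppose that $\operatorname{inj}M\ge1$ and that $\mathcal F(\beta,L)$ is nonempty. There is an estimator $f_n^*$, depending on $M$, $\beta$ and $L$, such that for $n\ge2$*
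$$\sup_{f\in\mathcal F(\beta,L)}E\sup_{p\in M}|f_n^*(p)-f(p)|\le C\left(\frac{\log n}{n}\right)^{\beta/(2\beta+d)}.$$
*The constant $C$ depends only on $d$, $\beta$ and $L$.*

This is the minimax rate on $\mathbb R^d$ (Khas'minskii, 1978; Stone, 1983). The estimator fits local averages under a smoothness constraint, an idea that we take from Nemirovski (2000). The only geometric input is (2). We make no claim about its computational cost.

## 4 A focusing surface without conjugate points

In polar coordinates, $g_\alpha=dr^2+(1+\alpha)^2r^2d\psi^2$ is the flat cone of total angle $2\pi(1+\alpha)$. We replace its tip by a smooth cap that acts as a weak lens on many successive scales. Below, fractions of a circle refer to normalized angular measure.

**Proposition 4.1.** *For each $\varepsilon\in(0,1/4]$ there is $\omega>0$ with the following property. For all sufficiently small $\delta>0$ there are a number $\alpha>0$ and a smooth complete metric $g$ on the plane, with origin $o$, such that:*

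*a) $g=g_\alpha$ on $\{r\ge1\}$. As $\delta\to0$, we have $\alpha\to0$, and the ratio of $g$ to $g_\alpha$ tends to $1$ uniformly.*

*b) There is a barrier supported over $\{r<1\}$.*

*c) On the part in $\{r\ge1\}$ of any geodesic from $o$, the angle $\psi$ varies by at most $4\delta$. Except for a fraction at most $\varepsilon$ of the initial directions, this part lies in $S_\varepsilon=\{|\sin\psi|\le\varepsilon\}$.*

*d) For all sufficiently large $r$, depending on $\varepsilon$ and $\delta$, we have $\theta_o\le5\varepsilon$ on a fraction at least $\omega$ of the circle of radius $r$.*

We call $\{r\le1\}$ the *cap*. It is important that $\omega$ does not depend on $\delta$. This lets us insert as many caps as we need while keeping the total excess angle small.

Inserting pieces with some positive curvature into a surface without creating conjugate points is an idea of Gulliver (1975); see also Ballmann, Brin and Burns (1987). We have not found the focusing property c) in the literature.

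## Appendix

### Proof of Theorem 3.1.1

By H3 and H4, $f$ is bounded. We first prove that for every $\varepsilon>0$ there is $\rho>0$ such that, almost surely, for all large $n$,
$$|\mu_n(B(p,r))-f(p)v_dr^d|\le\varepsilon\,(r^d+k/n)\qquad\text{for all }p\in M,\ 0<r\le\rho.\tag{4}$$

Fix $\xi\in(0,1/10)$. Choose $\rho$ so that the supremum in H4 is at most $\xi$ for radii up to $10\rho$, and so that $f$ varies by at most $\xi$ over distances up to $10\rho$.

Consider the $O(\log n)$ radii $t_i=\xi(k/n)^{1/d}(1+\xi)^i\le\rho$, with $i\ge0$. For each $i$ take a maximal $\xi t_i$-separated subset of $M$. Let $\mathcal B_i$ be the countable family of balls with centers in this set and radii $(1\pm2\xi)t_i$. By comparing volumes, each point lies in at most $C_\xi$ balls of $\mathcal B_i$. Hence
$$\sum_{B\in\mathcal B_i}\mu(B)\le C_\xi .$$

Call $B\in\mathcal B_i$ *bad* if $|\mu_n(B)-\mu(B)|>\xi t_i^d$. There are two cases.

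- At most $C_\xi n$ balls have $\mu(B)\ge1/n$. Since $\mu(B)\le Ct_i^d$, Bernstein's inequality shows that each is bad with probability at most $2e^{-c_\xi k}$.
- If $\mu(B)<1/n$ and $n$ is large, then $B$ can be bad only if it contains at least $m=\lceil\xi^{d+1}k\rceil$ observations. This has probability at most $(n\mu(B))^m/m!\le n\mu(B)/m!$.

So the probability that some ball is bad is $O(n\log n\;e^{-c_\xi k})$. This is summable by H2, and almost surely no ball is bad for large $n$.

If $t_i\le r<(1+\xi)t_i$, then $B(p,r)$ lies between two concentric balls of $\mathcal B_i$. Both have $\mu$-measure $f(p)v_dr^d+O(\xi r^d)$, with a constant depending only on $d$ and $\|f\|_\infty$. If $r<t_0$, monotonicity in $r$ shows that both terms on the left of (4) are $O(\xi^dk/n)$. Taking $\xi$ small proves (4).

Now let $\varepsilon\le1/2$. We may decrease $\rho$, so assume $\rho<\min\{\varepsilon,R\}$. By (4), $\zeta_n(p)^d\ge c\,k/n$ for all $p$ and large $n$, where $c$ does not depend on $\varepsilon$.

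Suppose first that $\zeta_n(p)\le\rho$. We have
$$\widetilde f_n(p)=\zeta_n(p)^{-d}\int_0^1\mu_n\big(B(p,s\zeta_n(p))\big)\,(-dK(s)),\qquad v_d\int_0^1s^d\,(-dK(s))=1 .$$
Thus (4) gives $|\widetilde f_n(p)-f(p)|\le C\varepsilon$.

Suppose next that $\zeta_n(p)>\rho$. The ball $B(p,\zeta_n(p))$ contains fewer than $k$ observations, so
$$\widetilde f_n(p)\le K(0)\,k/(n\rho^d).\tag{5}$$
Also, (4) with $r=\rho$ gives $f(p)\le\varepsilon/v_d+O(k/(n\rho^d))$.

In both cases the error is at most $C\varepsilon+o(1)$, uniformly in $p$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 3.1.2

We show that
$$e^{-Ct}\le\theta_p(q)\le e^{Ct}\qquad\text{whenever }t=d_g(p,q)\le R.\tag{6}$$
The upper bound follows from Bishop's inequality.

For the lower bound, put $m=d-1$ and choose $a>0$ with $R+2a<\operatorname{inj}M$. Let $\gamma$ be the unit speed geodesic with $\gamma(0)=p$ and $\gamma(t)=q$. In a parallel orthonormal frame, let $Y$ be the normal Jacobi tensor with $Y(-a)=0$ and $Y'(-a)=I$. It is invertible on $(-a,R+a]$.

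Put $y=(\det Y)^{1/m}$ and $z=y'/y$. The trace of the Riccati equation gives $z'+z^2\le C$, by the lower bound on the Ricci curvature. A large positive value of $z$ on $[0,R]$ would force blow-up backward within time $a/2$. A large negative value would force blow-up forward within that time. Hence $|z|\le C$ on $[0,R]$, uniformly in $\gamma$.

The Jacobi tensor with $A(0)=0$ and $A'(0)=I$ is
$$A(t)=Y(t)\int_0^t(Y^{T}Y)^{-1}(s)\,ds\;Y(0)^{T}.$$
As in Berger and Kazdan (1980), Minkowski's determinant inequality gives
$$(\det A(t))^{1/m}\ge\int_0^t\frac{y(0)y(t)}{y(s)^2}\,ds\ge t\,e^{-Ct}.$$
Since $\theta_p(q)=t^{-m}\det A(t)$, this proves (6).

Inequality (6) implies H4, so Theorem 3.1.1 applies. It also gives $|\widehat f_n-\widetilde f_n|\le(e^{C\zeta_n}-1)\widetilde f_n$. Where $\zeta_n\le\rho$, this is $O(\rho)$. Where $\zeta_n>\rho$, it tends to zero uniformly by (5). Let $\rho\to0$. ∎

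### Proof of Proposition 4.1

*Step 1: the metric.* Choose $S>1$ and a smooth function $b$ supported in $[1,S]$ such that $0\le b\le1$ and $|b'|,|b''|\le1$, and such that
$$B:=\int b\quad\text{satisfies}\quad e^{-4B}\le\varepsilon^2/2 .$$
Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[1,S]$ and supported in $[0,S+1]$. Define $W$ by $W''(\sigma)=\chi(\sigma)e^{8\sigma}$ and $W=0$ on $(-\infty,0]$. Then $W'\ge0$, $W''\ge0$ and $W'(\sigma)\le e^{8\sigma}/8$. Consequently
$$W''\ge33+4W'\qquad\text{on }[1,S].\tag{7}$$
These choices depend only on $\varepsilon$.

For $0<\delta\le1/2$ and $(\tau,\psi)\in\mathbb R\times\mathbb R/2\pi\mathbb Z$, set
$$g=e^{2\Phi}(d\tau^2+d\psi^2),\qquad \Phi=\tau+W(\delta\tau)+\delta\,b(\delta\tau)\cos2\psi .$$
For $\tau\le0$ this is the Euclidean metric in logarithmic polar coordinates. It therefore extends smoothly over a point $o$ at $\tau=-\infty$.

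Put $\alpha=\delta W'(S+1)$, $\Phi_0=\tau+W(\delta\tau)$ and $r=e^{\Phi_0}/(1+\alpha)$. Then
$$g=e^{2\delta b\cos2\psi}(1+\alpha)^2\left(\frac{dr^2}{(\Phi_0')^2}+r^2d\psi^2\right),\qquad1\le\Phi_0'\le1+\alpha .$$
Thus $e^{-2\delta}g_\alpha\le g\le e^{2\delta}(1+\alpha)^2g_\alpha$, and $g=g_\alpha$ for $\delta\tau\ge S+1$. At the end we rescale so that this last region is $\{r\ge1\}$, which affects none of the other assertions. This proves a). From now on we assume $\alpha\le1$.

*Step 2: the barrier.* Write a unit tangent vector as $e^{-\Phi}(\cos\phi\,\partial_\tau+\sin\phi\,\partial_\psi)$. The standard formulas for a conformal metric are
$$G=e^{-\Phi}\big(\cos\phi\,\partial_\tau+\sin\phi\,\partial_\psi+(\Phi_\psi\cos\phi-\Phi_\tau\sin\phi)\,\partial_\phi\big),\qquad \kappa=-e^{-2\Phi}(\Phi_{\tau\tau}+\Phi_{\psi\psi}).$$
With $b$, $W$ and their derivatives evaluated at $\delta\tau$, we have
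$$\Phi_\tau=1+\delta W'+\delta^2b'\cos2\psi,\qquad\Phi_\psi=-2\delta b\sin2\psi .$$

Define
$$u=4\delta\,e^{-\Phi}\,b\cos\xi,\qquad\xi=2\psi+\phi .$$
Differentiation gives
$$e^{2\Phi}Gu=4\delta^2b'\cos\phi\cos\xi-8\delta b\sin\phi\sin\xi-4\delta b\,\Phi_\tau\cos(\xi+\phi)-4\delta b\,\Phi_\psi\sin(\xi+\phi),$$
$$e^{2\Phi}\kappa=4\delta b\cos2\psi-\delta^2W''-\delta^3b''\cos2\psi .$$
Since $\cos2\psi=\cos(\xi-\phi)=\cos(\xi+\phi)+2\sin\phi\sin\xi$, the terms of order $\delta$ cancel. What remains is
$$\begin{aligned}e^{2\Phi}(Gu+u^2+\kappa)={}&4\delta^2b'\cos\phi\cos\xi-4\delta b(\Phi_\tau-1)\cos(\xi+\phi)-4\delta b\,\Phi_\psi\sin(\xi+\phi)\\&+16\delta^2b^2\cos^2\xi-\delta^3b''\cos2\psi-\delta^2W''.\end{aligned}$$
For $\delta\tau\in[1,S]$ this is at most
$$\delta^2\big(4+4(W'+1)+8+16+1-W''\big),$$
which is nonpositive by (7). Elsewhere it equals $-\delta^2W''\le0$. This proves b). In particular, $\exp_o$ is a diffeomorphism.

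*Step 3: the geodesics from $o$.* The geodesic with initial direction $\psi_0$ has $\psi=\psi_0$ and $\phi=0$ for $\tau\le0$. While $|\phi|<\pi/2$, it satisfies
$$\frac{d\psi}{d\tau}=\tan\phi,\qquad\frac{d\phi}{d\tau}=\Phi_\psi-\Phi_\tau\tan\phi .$$
Because $\Phi_\tau\ge3/4$ and $|\Phi_\psi|\le2\delta$, the region $|\tan\phi|\le4\delta$ is invariant. So the geodesic crosses each circle $r=\text{const}$ exactly once, and transversally. In the conical region, $(1+\alpha)\psi+\phi$ is constant and $\phi$ tends monotonically to $0$. Hence $\psi$ varies there by at most $4\delta$.

Put $\psi^*=\psi+\phi$ and $\sigma=\delta\tau$. On $0\le\sigma\le S+1$,
$$\frac{d\psi^*}{d\sigma}=\frac{(1-\Phi_\tau)\tan\phi+\Phi_\psi}{\delta}=-2b(\sigma)\sin2\psi^*+O(\delta),$$
where the constant depends only on $\varepsilon$. By Gronwall's inequality, as $\delta\to0$ the solution converges, uniformly in $\psi_0$, to the solution of the equation without the error term. At $\sigma=S+1$ that solution satisfies
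$$\tan\psi^*=e^{-4B}\tan\psi_0 .$$

Call $\psi_0$ *good* if $|\cos\psi_0|\ge\varepsilon$. The other directions form a fraction at most $\varepsilon$. For a good direction, the limiting value satisfies $|\tan\psi^*|\le\varepsilon/2$. For small $\delta$, every good geodesic therefore stays in $S_\varepsilon$ after leaving the cap. This proves c).

*Step 4: the volume density.* Let $t$ be arc length along a geodesic from $o$. Then $dt=e^\Phi d\tau/\cos\phi$, and $\cos\phi\ge1/2$ for small $\delta$. Hence $\int|u|\,dt\le8B$.

Outside the cap we have $u=0$ and $\kappa=0$. So $J$ is affine in $t$ there, with a slope $a(\psi_0)$ that is continuous in $\psi_0$. By (3),
$$a(\psi_0)\ge e^{-8B}.$$

Let $\Gamma_r(\psi_0)$ be the angle at which the geodesic crosses the circle of radius $r$. The map $\Gamma_r$ is a diffeomorphism of the circle. As $r\to\infty$, we have $t/r\to1$ and $\phi\to0$, uniformly in $\psi_0$. Therefore, also uniformly,
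$$\theta_o=\frac Jt\to a,\qquad\Gamma_r'=\frac{J}{(1+\alpha)r\cos\phi}\to\frac a{1+\alpha}.$$

The good directions form a fraction at least $3/4$. They are mapped into $S_\varepsilon$, which occupies a fraction at most $\varepsilon$. Hence
$$\frac1{2\pi}\int_{\rm good}a\,d\psi_0\le(1+\alpha)\varepsilon\le2\varepsilon .$$
By Markov's inequality, $a\le4\varepsilon$ on a fraction at least $1/4$ of all directions. For large $r$ we have $\theta_o\le5\varepsilon$ on the image of this set, and $\Gamma_r'\ge e^{-8B}/3$. This proves d) with $\omega=e^{-8B}/12$. ∎

### Proof of Theorem 3.2.1

We construct a surface $\Sigma$ and take $M=\Sigma\times\mathbb R^{d-2}$. We may assume $\eta\le1/4$.

*Step 1: the parameters.* For $\ell\ge2$, put $s_\ell=\ell^{-16}$ and $\varepsilon_\ell=2^{-\ell}/5$. Let $\omega_\ell$ be the constant of Proposition 4.1 for $\varepsilon_\ell$.

Take $N_\ell$ equally spaced points in $[-1,1]$, including the endpoints, with spacing $\Delta_\ell\le s_\ell\omega_\ell/2$. Every point of $[-1,1]$ is then within $s_\ell$ of at least $1/\omega_\ell$ of them.

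Fix a small $\eta'>0$. Choose $\delta_\ell\le1/100$ so small that both $N_\ell\alpha_\ell$ and the relative distortion in Proposition 4.1 a) are at most $\eta'2^{-\ell}$. Then choose $\rho_\ell\le\Delta_\ell/10$ so small that part d) holds for all $r\ge s_\ell/\rho_\ell$.

Finally, choose numbers $D_\ell\ge10$ with $D_{\ell+1}\ge D_\ell+10$. Translate the $N_\ell$ points to the segment $[D_\ell-1,D_\ell+1]\times\{0\}$ of the $(x,y)$-plane. We call them the vertices of block $\ell$.

*Step 2: the surface.* Let $-\vartheta(x)$ be the sum of $2\pi\alpha_\ell$ over all vertices to the right of $x$, each counted with its own $\ell$. Thus $\vartheta$ is a small nondecreasing step function that tends to $0$ as $x\to\infty$. Give the plane the metric
$$dx^2+dy^2\quad(y\ge0),\qquad dx^2+2\sin\vartheta(x)\,dx\,dy+dy^2\quad(y<0).$$
Let $\mathbf c(x)$ be a plane curve with $\mathbf c'=(\cos\vartheta,\sin\vartheta)$. The map $(x,y)\mapsto\mathbf c(x)+(0,y)$ is an isometry from the lower half onto the region under this convex polygonal line. So we obtain a flat surface with a cone point of angle $2\pi(1+\alpha_\ell)$ at each vertex of block $\ell$.

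Around each such vertex, replace the disc of radius $\rho_\ell$ by the corresponding cap, scaled by $\rho_\ell$. Each cap can be rotated by an arbitrary angle, and we choose these angles in Step 3.

The resulting surface $\Sigma$ is smooth, complete and homeomorphic to the plane. The barriers of the caps, extended by zero, form a barrier on $\Sigma$. Hence $\operatorname{inj}M=\infty$.

For small $\eta'$, the manifold $M$ is $(1+\eta)$-bi-Lipschitz to $\mathbb R^d$. On $\{x\ge D_\ell-5\}$ the distortion is $1+O(2^{-\ell})$. On $\{x\le D_\ell\}$ the curvature is bounded, so there $\nu(B(p,r))/(v_dr^d)\to1$ uniformly as $r\to 0$. Letting first $r\to0$ and then $\ell\to\infty$ gives H4. This proves i).

The curvature vanishes outside the caps, and its maximum modulus on block $\ell$ does not depend on $D_\ell$. Let $p_0$ be the origin. Taking the $D_\ell$ large enough gives ii).

*Step 3: the rotations.* Let $T_\ell=[D_\ell-1,D_\ell+1]\times[s_\ell,2s_\ell]$, a Euclidean rectangle of area $2s_\ell$. Fix $q\in T_\ell$. Consider a vertex of block $\ell$ whose first coordinate is within $s_\ell$ of that of $q$, and let $o$ be the center of its cap.

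Seen from the vertex, $q$ lies at an angle in $[\pi/4,3\pi/4]$ and at a distance in $[s_\ell,\sqrt5s_\ell]$. In particular $d_g(o,q)\le3s_\ell$.

In the scaled surface of Proposition 4.1, take the geodesic from $o$ to the point corresponding to $q$. By c), after leaving the cap it stays in the sector of angles $[\pi/6,5\pi/6]$. In $\Sigma$ this sector meets no other cap, since $\rho_\ell\le\Delta_\ell/10$. The same curve is therefore the geodesic of $\Sigma$ from $o$ to $q$, and $\theta_o(q)$ has the value given by Proposition 4.1. In particular, $\theta_o(q)$ depends only on the rotation of this one cap.

Rotate the caps independently and uniformly at random. By d), each of at least $1/\omega_\ell$ caps has $\theta_o(q)\le2^{-\ell}$ with probability at least $\omega_\ell$. At least one of them does so with probability at least $1-e^{-1}>1/2$.

By Fubini's theorem we can fix the rotations, and a set $T_\ell'\subset T_\ell$ of area at least $s_\ell$, so that every $q\in T_\ell'$ has a cap center $o$ with
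$$d_g(o,q)\le3s_\ell,\qquad\theta_o(q)\le2^{-\ell}.\tag{8}$$

*Step 4: the density.* The boundary of $[D_\ell-3,D_\ell+3]\times[-2,2]$ is at distance more than $1$ from all caps. Mollify the indicator of this set near its boundary, in flat charts, with a fixed radial mollifier of radius $1/4$.

We obtain functions $\chi_\ell$ with disjoint supports and uniformly bounded integrals. Each equals $1$ on $T_\ell$ and on the caps of its block. Their covariant derivatives of each order are bounded uniformly in $\ell$.

Let $f$ be the normalized product of $\sum_\ell\ell^{-4}\chi_\ell$ and a smooth compactly supported density on $\mathbb R^{d-2}$. Then $f$ is regular, and
$$\mu(T_\ell'\times\mathbb R^{d-2})\ge c\,\ell^{-20}.$$

*Step 5: divergence.* Put $\ell=\lceil n^{1/24}\rceil$ and $s=s_\ell\le n^{-2/3}$. The probability that no observation falls in $T'_\ell\times\mathbb R^{d-2}$ is at most $\exp(-cn^{1/6})$. So almost surely, for all large $n$, there is an observation $X_j=(q,z)$ with $q\in T_\ell'$. Take $o$ as in (8), and put $p=(o,z)$.

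Let $h$ be as in iii). If $h(X_j)\le9s$, then
$$f_{n,h}(X_j)\ge\frac{K(0)}{n(9s)^d}\ge c\,n^{1/3}.$$
Otherwise the Lipschitz condition gives $6s\le h(p)\le n+1$. Then $d_g(p,X_j)/h(p)\le1/2$, and
$$f_{n,h}(p)\ge\frac{K(1/2)\,2^{\ell}}{n(n+1)^d}.$$
This exceeds $n^{1/3}$ for large $n$, which proves iii). For finite $R$, it applies to $h=\zeta_n$ as soon as $n\ge R$.

If ii) is not required, take $D_\ell=10\ell$. The probability that one of the first $n$ observations lies in the support of a term with index above $n^{3/4}$ is $O(n^{-5/4})$. Almost surely, the sample therefore has diameter at most $n$ for all large $n$. Then $H_n(X_j)\le n$ for all $j$ and $k$, and iii) applies to $h=H_n$. ∎

### Proof of Theorem 3.2.3

For small $\varepsilon$, take the surface $\Sigma$ of Proposition 4.1, scaled so that the cap is $\{r\le\varepsilon\}$. Choose $\delta$ small enough that i) holds for $M=\Sigma\times\mathbb R^{d-2}$, and put $p=(o,0)$. We may assume $\eta\le1/4$.

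Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $f$ be the normalization of $\chi(r)\chi(\|z\|)$. The first factor is constant on the cap and varies only in the flat region $1\le r\le2$. So ii) holds with constants independent of $\varepsilon$.

Let $X$ have density $f$, and let $Y$ be its component in $\Sigma$. The density of $Y$ is bounded by $C$ and supported in $B(o,3)$. Hence
$$P\big(r(Y)\le\varepsilon^{1/(4d)}\ \text{ or }\ Y\in S_\varepsilon\big)\to0\qquad\text{as }\varepsilon\to0 .$$

By Proposition 4.1 c), the points outside the cap and outside $S_\varepsilon$ are reached from $o$ by a fraction at most $\varepsilon$ of the directions. By (1),
$$E\left[\theta_o(Y)^{-1}\,\mathbf 1\{r(Y)>\varepsilon,\ Y\notin S_\varepsilon\}\right]\le C\varepsilon .$$
By Markov's inequality, with probability tending to one we have both $\theta_o(Y)\ge\varepsilon^{-1/2}$ and $d_g(p,X)^d\ge c\,\varepsilon^{1/4}$. Thus $d_g(p,X)^d\,\theta_p(X)\to\infty$ in probability as $\varepsilon\to0$.

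Only observations with $d_g(p,X_j)<h$ contribute to $f_{n,h}(p)$. Therefore
$$\sup_{h>0}f_{n,h}(p)\le K(0)\max_{j\le n}\frac1{d_g(p,X_j)^d\,\theta_p(X_j)}.$$
For fixed $n$, the right side tends to zero in probability as $\varepsilon\to0$. This proves iii). ∎

### Proof of Proposition 3.2.4

Choose an increasing sequence $n_\ell$, $\ell\ge1$, such that $k_n/n\le2^{-\ell-1}$ and $n^{-1/2}\le2^{-\ell}$ for all $n\ge n_\ell$. Let $0<\rho_\ell\le1/n_{\ell+1}$.

Cut the plane along the downward vertical rays from the points $(10\ell,0)$. Insert flat wedges, so that these points become cone points with angles $\Theta_\ell>2\pi$. Round off each cone point by a rotationally symmetric disc of nonpositive curvature. Take this disc to have diameter less than $\rho_\ell/4$ and to replace only points with $r_\ell<\rho_\ell/4$, where $r_\ell$ is the radial coordinate of the $\ell$-th cone. Let $M$ be the product of this surface with $\mathbb R^{d-2}$.

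Fix nonzero smooth functions $\chi\ge0$ supported in $[1/2,1]$ and $\chi_0\ge0$ supported in the unit ball of $\mathbb R^{d-2}$. Put
$$f=\sum_{\ell\ge1}\rho_\ell^{\,\ell}\,\chi(r_\ell/\rho_\ell)\,\chi_0(z/\rho_\ell).$$
The $\ell$-th term has mass $c\,\Theta_\ell\,\rho_\ell^{\ell+d}$. We choose $\Theta_\ell$ to make this equal to $2^{-\ell}$, which gives $\Theta_\ell>2\pi$ if $\rho_\ell$ is small. The derivatives of order $j$ of the $\ell$-th term are $O(\rho_\ell^{\ell-j})$, so $f$ is a regular density. The support of that term has diameter at most $5\rho_\ell$.

Let $n_\ell\le n<n_{\ell+1}$. By Chernoff's bound, this support contains at least $k_n$ observations, except with probability at most $e^{-\sqrt n/8}$. At any one of these observations, $\zeta_n(X_j)\le5/n$. Hence
$$\widehat f_n(X_j)\ge K(0)\,5^{-d}\,n^{d-1}.$$
The Borel–Cantelli lemma completes the proof. ∎

### Proof of Theorem 3.3.1

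Here all constants depend only on $d$, $\beta$ and $L$. Put $h=(\log n/n)^{1/(2\beta+d)}$, and take a maximal $h$-separated set $\{x_i\}$. Its Voronoi cells $V_i$, with ties broken by index, partition $M$. Each cell has diameter at most $2h$ and contains $B(x_i,h/2)$. By (2), $\nu(V_i)\ge ch^d$. For bounded $w$, write
$$\|w\|_*=\sup_i\frac1{\nu(V_i)}\left|\int_{V_i}w\,d\nu\right|.$$

*Step 1: an interpolation inequality.* If $w$ is the difference of two members of $\mathcal F(\beta,L)$, then
$$\|w\|_\infty\le2\|w\|_*+Ch^\beta.\tag{9}$$
For $\beta\le1$ this holds because $w$ oscillates by at most $Ch^\beta$ on each cell.

Let $\beta>1$, let $\gamma$ be a unit speed geodesic, and let $\rho>0$. The Taylor polynomial of degree $\lceil\beta\rceil-1$ of $w\circ\gamma$ at $t$ is bounded on $[t,t+\rho]$ by $\|w\|_\infty+C\rho^\beta$. Markov's inequality for polynomials gives
$$|(w\circ\gamma)'(t)|\le C_1(\|w\|_\infty+\rho^\beta)/\rho .$$
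Take $\rho=4C_1h$. Two points of a cell are joined by a geodesic of length at most $2h$. So $w$ oscillates on the cell by at most $\frac12\|w\|_\infty+Ch^\beta$, which proves (9).

*Step 2: the estimator.* The same argument with $\rho=1$ shows that each member of $\mathcal F(\beta,L)$ is uniformly continuous. Being integrable, it vanishes at infinity by (2). Hence $\mathcal F(\beta,L)$ contains a sequence that is dense in the sup norm.

For $F\in\mathcal F(\beta,L)$, define
$$\mathcal D_n(F)=\sup_i\frac1{\nu(V_i)}\left|\mu_n(V_i)-\int_{V_i}F\,d\nu\right|.$$
This is finite and 1-Lipschitz in $F$. Let $f_n^*$ be the first member of the dense sequence for which $\mathcal D_n$ is within $1/n$ of its infimum. Then $\|f_n^*-f\|_*\le2\mathcal D_n(f)+1/n$. By (9),
$$\|f_n^*-f\|_\infty\le4\mathcal D_n(f)+Ch^\beta.\tag{10}$$

*Step 3: the random term.* At most $n^3$ cells have $\mu(V_i)\ge n^{-3}$. By Bernstein's inequality, except with probability $C/n$, all of them satisfy
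$$|\mu_n(V_i)-\mu(V_i)|\le C\left(\sqrt{\frac{\mu(V_i)\log n}{n}}+\frac{\log n}n\right).$$
The probability that one of the remaining cells contains two observations is at most $n^2\sum\mu(V_i)^2\le1/n$, where the sum is over those cells. If none does, they all satisfy $|\mu_n(V_i)-\mu(V_i)|\le1/n$.

We have $\mu(V_i)\le L\nu(V_i)$, $\ \nu(V_i)\ge ch^d$ and $\log n/(nh^d)=h^{2\beta}$. It follows that $\mathcal D_n(f)\le Ch^\beta$, except with probability $C/n$. On the exceptional event the error is at most $L$. Together with (10), this gives $E\|f_n^*-f\|_\infty\le Ch^\beta$. ∎
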